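# Local exponential stability of the generalized FB neural network for nonlinear convex programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the neural network of Miao, Chen and Ko for twice continuously differentiable convex programs with second-order cone constraints. The network is the gradient flow of the generalized Fischer–Burmeister merit function with parameter $p$. Their stability analysis covers five half-integer values of $p$ and requires a nonsingular Jacobian. For every real $p\in(1,4]$, we prove that a KKT point is locally exponentially stable if and only if it satisfies the second-order sufficient condition and the strict Robinson constraint qualification. We also compute the supremum of the possible decay exponents. Both results extend to every $p>4$ if the constraint mapping is analytic, or if strict complementarity or constraint nondegeneracy holds. The threshold $4$ is sharp: for each $p>4$, the equivalence fails for some $C^\infty$ convex program. For $p\ge4$, trajectories are defined by the energy dissipation inequality.

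**Keywords:** Neural network; Generalized FB function; Exponential stability; Second-order cone

## 1. Introduction

We consider the second-order cone program (SOCP)

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b_0,\quad -g(x)\in\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}.\tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $f:\mathbb R^n\to\mathbb R$ is convex, $g:\mathbb R^n\to\mathbb R^l$ is $\mathcal K$-convex, and both mappings are $C^2$. The factors of $\mathcal K$ are the cones $\mathcal K^q=\{(a_0,\bar a)\in\mathbb R\times\mathbb R^{q-1}:\|\bar a\|\le a_0\}$, with $\mathcal K^1=\mathbb R_+$. Applications are surveyed in [1].

A neural network for (1) is a dynamical system designed to converge to a Karush–Kuhn–Tucker (KKT) point. Networks built on the Fischer–Burmeister (FB) function and on the cone projection appear in [11], and one built on a smoothed natural residual appears in [14]. Miao, Chen and Ko [15] used the generalized FB function $\phi_p$, whose squared norm is smooth for $1<p<4$ by a theorem of Pan, Kum, Lim and Chen [16]. Their main result [15, Theorem 4.4] gives exponential stability of an isolated equilibrium when the Jacobian of the KKT residual is nonsingular everywhere. Their analysis is carried out for $p\in\{\frac32,2,\frac52,3,\frac72\}$. They ask whether general $p$ can be treated, and how $p$ should be chosen.

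Later, Sun, Fu, Alcantara and Chen [17] studied a smoothed projection network for variational inequalities with second-order cone constraints. Their proof of exponential stability also goes through nonsingularity, using a second-order sufficient condition and constraint nondegeneracy. For ordinary inequality constraints, Liu and Hu [13] recently obtained exact stability conditions for a different, non-gradient FB dynamics.

In this paper we replace nonsingularity by a necessary and sufficient condition. Our results for the network of [15] are as follows.

- For every real $p\in(1,4]$, a KKT point is exponentially stable if and only if the second-order sufficient condition (SOSC) and the strict Robinson constraint qualification (SRCQ) hold. The supremum of the decay exponents is an explicit number $\sigma_p^2$ (Theorem 4.3). Strict complementarity and constraint nondegeneracy may both fail.
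- The same holds for every $p>4$ under any one of three extra conditions: analyticity of $g$, strict complementarity, or constraint nondegeneracy. In particular, Assumption 4.1 of [15] yields exponential stability for all real $p>1$ (Corollary 4.1).
- For every $p>4$ the equivalence fails without an extra condition (Example 5.3).
- Under strict complementarity, $\sigma_p$ is nondecreasing in $p$ (Corollary 4.2).

All stability statements are local. For $p\ge4$ the smoothness theorem of [16] does not apply, and we define trajectories by the energy dissipation inequality [2]. For $p<4$ this definition gives exactly the classical solutions.

The pair SOSC and SRCQ is known to characterize isolated calmness of the KKT mapping [6,18]. The difficulty is to pass from such a growth property to a lower bound on the slope of the merit function. Drusvyatskiy and Ioffe [8] showed that this passage is valid for continuous semi-algebraic functions and invalid in general. Exponential estimates for semiconvex subanalytic functions are given in [19]. Our data are only $C^2$. We obtain the slope bound from an approximate Euler identity along curves that rotate the two arguments of $\phi_p$ together.

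Section 2 collects background material, and Section 3 describes the network and proves the Euler identity. The stability theorems are in Section 4. Sections 5 and 6 contain examples and concluding remarks.

## 2. Preliminaries

Let $\Psi$ be a continuous nonnegative function on a Euclidean space. Its slope is

$$|\partial\Psi|(u)=\limsup_{u'\to u}\frac{\max\{\Psi(u)-\Psi(u'),0\}}{\|u-u'\|}.$$

The relaxed slope $|\partial^-\Psi|$ is the lower semicontinuous envelope of $|\partial\Psi|$; see [2].

**Definition 2.1.** A *trajectory* of the gradient flow of $\Psi$ is a locally absolutely continuous curve $u(t)$, $t\ge0$, such that

$$\Psi(u(t_2))+\frac12\int_{t_1}^{t_2}\Big(\|\dot u\|^2+|\partial^-\Psi|(u)^2\Big)dt\le\Psi(u(t_1))\qquad(0\le t_1\le t_2).\tag{2}$$

If $\Psi$ is $C^1$, the chain rule turns (2) into $\int\|\dot u+\nabla\Psi(u)\|^2dt\le0$. The trajectories are then precisely the solutions of $\dot u=-\nabla\Psi(u)$. We do not assume that trajectories are unique.

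**Definition 2.2.** Let $\Psi(u^*)=0$.

(a) $u^*$ is *Lyapunov stable* if, for each neighborhood of $u^*$, all trajectories starting close enough to $u^*$ stay in that neighborhood.

(b) $u^*$ is *asymptotically stable* if, in addition, all trajectories starting close enough to $u^*$ converge to it.

(c) $u^*$ is *exponentially stable with exponent* $\omega>0$ if there are $\kappa,\delta>0$ such that every trajectory with $\|u(0)-u^*\|<\delta$ satisfies

$$\|u(t)-u^*\|\le\kappa e^{-\omega t}\|u(0)-u^*\|\qquad(t\ge0).\tag{3}$$

It is *exponentially stable* if this holds for some $\omega>0$.

Throughout, *definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7]. Semi-algebraic functions and real powers are definable, and a real analytic function is definable near each point. The slope of a definable function is definable, since it is given by a first-order formula.

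**Lemma 2.1.** *Let $\Psi$ be continuous and definable near $u^*$, and let $u^*$ be an accumulation point of a definable set $E$. Then there is a definable $C^1$ curve $\gamma:(0,\delta)\to E$ with $\|\gamma(r)-u^*\|=r$ and $\|\gamma'(r)\|\to1$ as $r\downarrow0$, such that $h=\Psi\circ\gamma$ is $C^1$ and*

$$h'(r)\le\|\gamma'(r)\|\,|\partial\Psi|(\gamma(r)).$$

**Proof.** Definable choice and the monotonicity theorem [7, Section 4] give $\gamma$, the smoothness of $\gamma$ and $h$, and limits in $[-\infty,\infty]$ for the components of $\gamma'$. By l'Hôpital's rule, $\gamma'(r)$ has the same limit as the unit vector $(\gamma(r)-u^*)/r$. The inequality follows by testing the slope backwards along $\gamma$. □

We next recall the spectral factorization. For $q\ge2$, a *frame* is a pair $e_j=\frac12(1,(-1)^j\zeta)$, $j=1,2$, with $\|\zeta\|=1$. Relative to a frame, we write

$$h=h_{(1)}e_1+h_{(2)}e_2+h_\perp,\qquad h_{(j)}=2\langle h,e_j\rangle .$$

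Every $a=(a_0,\bar a)$ equals $\lambda_1(a)e_1(a)+\lambda_2(a)e_2(a)$, where $\lambda_j(a)=a_0+(-1)^j\|\bar a\|$ and $\zeta=\bar a/\|\bar a\|$ (any unit vector if $\bar a=0$). Where $\bar a\neq0$, the maps $\lambda_j$ and $e_j$ are $C^\infty$, and $\nabla\lambda_j=2e_j$. In any frame,

$$\lambda_1(h)\lambda_2(h)=h_{(1)}h_{(2)}-\|h_\perp\|^2 .$$

A scalar function $\chi$ acts on vectors by $\chi(a)=\sum_j\chi(\lambda_j(a))e_j(a)$.

**Lemma 2.2** ([4]). *The vector function $\chi$ is continuous if the scalar function is. If the scalar function is $C^1$ near $\lambda_1(a)$ and $\lambda_2(a)$, the vector function is $C^1$ near $a$. In the frame of $a$, its derivative is*

$$h\mapsto\chi'(\lambda_1)h_{(1)}e_1+\chi'(\lambda_2)h_{(2)}e_2+\frac{\chi(\lambda_2)-\chi(\lambda_1)}{\lambda_2-\lambda_1}h_\perp,\tag{4}$$

*where the quotient means $\chi'(\lambda_1)$ if $\lambda_1=\lambda_2$.*

For $p>1$ and $a,b\in\mathbb R^q$, put

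$$w=|a|^p+|b|^p,\qquad\phi_p(a,b)=w^{1/p}-a-b,\qquad\psi_p=\tfrac12\|\phi_p\|^2.$$

The function $\phi_p$ is continuous, symmetric and positively homogeneous, and it is $C^1$ where $w\in\operatorname{int}\mathcal K^q$. For $q=1$ we denote it by $\varphi$. A pair $(a,b)$ is *complementary* if $a,b\in\mathcal K^q$ and $\langle a,b\rangle=0$.

**Lemma 2.3** ([16]). *For every $p>1$, the zeros of $\phi_p$ are the complementary pairs. For $1<p<4$, the function $\psi_p$ is $C^1$.*

## 3. Generalized FB neural network model

Write $s=-g$, with blocks $s_i\in\mathbb R^{n_i}$, and let $u=(x,y,z)$. The KKT system of (1) is

$$Ax=b_0,\qquad L(u):=\nabla f(x)-A^Ty-s'(x)^Tz=0,\qquad\mathcal K\ni z\perp s(x)\in\mathcal K.\tag{5}$$

Before forming the network, we study a single block. Up to exchanging its two entries, a complementary pair $v^*=(a^*,b^*)$ has one of four types:

- **(I)** $a^*\in\operatorname{int}\mathcal K^q$ and $b^*=0$;
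- **(II)** $a^*=\alpha e_2$ and $b^*=\beta e_1$ for some frame, with $\alpha,\beta>0$;
- **(III)** $a^*=\alpha e_2$ for some frame, with $\alpha>0$, and $b^*=0$;
- **(IV)** $a^*=b^*=0$.

Types (I) and (II) are called *strictly complementary*. For $q=1$, only (I) and (IV) occur. The first lemma isolates the nonsmooth part of $\phi_p$.

**Lemma 3.1.** *Let $q\ge2$ and $\mu=\mu(a,b)=\lambda_1(w)^{1/p}$.*

(a) *If $b$, $\lambda_2(a)$ and the frame of $a$ are fixed, then $\mu$ is $1$-Lipschitz in $\lambda_1(a)$.*

(b) *Near a point where $w\in\partial\mathcal K^q\setminus\{0\}$, the maps*

$$c=e_1(w),\qquad P=\lambda_2(w)^{1/p}e_2(w)-a-b,\qquad\nu=2\langle c,P\rangle$$

*are $C^1$. Moreover $\phi_p=\mu c+P$, $|\nu|\le2\mu$, and*

$$\psi_p=\tfrac14\mu^2+\tfrac12\mu\nu+\tfrac12\|P\|^2=\tfrac14(\mu+\nu)^2+\tfrac12\|P-\nu c\|^2.\tag{6}$$

(c) *As $(a,b)$ tends to a pair of type (III),*

$$\mu^p=(1+o(1))X,\qquad X:=|\lambda_1(a)|^p+2\langle|b|^p,e_1(a)\rangle .$$

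*If $b$, $\lambda_1(a)$ and the frame of $a$ are fixed, the derivative of $\mu$ with respect to $\lambda_2(a)$ exists and is $o(1)\mu$.*

**Proof.** The number $\lambda_1(w)$ is the minimum of $2\langle e,w\rangle$ over $e=\frac12(1,\zeta)$ with $\|\zeta\|=1$, and it is attained at $e_1(w)$. Thus

$$\mu=\min_e\Big(\sum_j2\langle e,e_j(a)\rangle|\lambda_j(a)|^p+\sum_j2\langle e,e_j(b)\rangle|\lambda_j(b)|^p\Big)^{1/p}.\tag{7}$$

In each sum the weights are nonnegative and add up to one. Minkowski's inequality gives (a).

In (b), smoothness holds because $w$ is $C^1$ and $\lambda_2(w)>\lambda_1(w)\ge0$. Jensen's inequality and (7) give $|2\langle c,a\rangle|\le\mu$ and $|2\langle c,b\rangle|\le\mu$. Since $\nu=-2\langle c,a+b\rangle$, we get $|\nu|\le2\mu$. Formula (6) follows from $\|c\|^2=\frac12$.

For (c), work in the frame of $a$, and put $B=|b|^p$ and $\xi=\lambda_2(a)^p$. Then $w_{(1)}=X$, $w_{(2)}=\xi+B_{(2)}$ and $w_\perp=B_\perp$. Hence

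$$\mu^p\lambda_2(w)=\xi X+Y,\qquad Y:=XB_{(2)}-\|B_\perp\|^2.$$

Since $B\in\mathcal K^q$, we have $\|B_\perp\|^2\le B_{(1)}B_{(2)}$, and so $0\le Y\le XB_{(2)}$. Neither $X$ nor $Y$ depends on $\xi$.

If $X=0$, then $\mu=0$ for all $\xi$, and both assertions hold. If $X>0$, then $Y/X\to0$, while $\xi$ and $\lambda_2(w)$ tend to $\alpha^p$. This gives the first assertion. The second follows from

$$\partial_\xi\log\mu^p=\frac1{\xi+Y/X}-\frac{2\langle e_2(w),e_2(a)\rangle}{\lambda_2(w)}\longrightarrow0.\qquad\square$$

**Lemma 3.2.** *At a complementary pair $v^*$ we have $\phi_p(v^*+(h,k))=\phi_p'(h,k)+o(\|(h,k)\|)$, where $\phi_p'$ is the continuous, positively homogeneous map*

$$\phi_p'(h,k)=\begin{cases}-k&\text{(I)},\\ -h_{(1)}e_1-k_{(2)}e_2-\gamma_p(\beta h_\perp+\alpha k_\perp)&\text{(II)},\\ \big[\big(|h_{(1)}|^p+(|k|^p)_{(1)}\big)^{1/p}-h_{(1)}\big]e_1-k&\text{(III)},\\ \phi_p(h,k)&\text{(IV)}.\end{cases}$$

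*Here $\gamma_p=(\alpha^{p-1}-\beta^{p-1})/(\alpha^p-\beta^p)>0$, with the value $(p-1)/(p\alpha)$ if $\alpha=\beta$.*

**Proof.** Type (IV) is immediate. For type (I), $\phi_p$ is $C^1$ near $v^*$, $\phi_p(a,0)=0$ near $a^*$, and $|b|^p$ has zero derivative at $0$.

For type (II), two applications of (4) show that the derivative of $w^{1/p}$ is

$$k_{(1)}e_1+h_{(2)}e_2+\frac{\alpha-\beta}{\alpha^p-\beta^p}\big(\alpha^{p-1}h_\perp+\beta^{p-1}k_\perp\big).$$

Subtracting $h+k$ gives the formula.

For type (III), the derivative of $w$ is $p\alpha^{p-1}h_{(2)}e_2+\alpha^{p-1}h_\perp$. Apply (4) to a function that equals $0$ near $0$ and $t^{1/p}$ near $\alpha^p$. This gives $P'(v^*)(h,k)=-h_{(1)}e_1-k$. Also $P(v^*)=0$ and

$$X=|h_{(1)}|^p+(|k|^p)_{(1)}+O(\|(h,k)\|^{p+1}).$$

The result follows from Lemma 3.1(b), (c) and the inequality $|X^{1/p}-\tilde X^{1/p}|\le|X-\tilde X|^{1/p}$ for $X,\tilde X\ge0$. □

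**Lemma 3.3.** *Suppose that $p\le4$ or $q\le2$. Then the Lipschitz constant of $\psi_p$ on the ball of radius $\delta$ about a complementary pair tends to $0$ with $\delta$.*

**Proof.** The claim is clear if $\psi_p$ is $C^1$ near the pair, because the pair minimizes $\psi_p$. This covers types (I) and (II), and it covers $p<4$ by Lemma 2.3. It also covers $q\le2$, where $\psi_p$ is a linear combination of compositions of the $C^1$ function $\varphi^2$ with linear maps.

Let $p=4$, so that $w$ is a polynomial map. Let $v^0$ be any point with $w(v^0)\in\partial\mathcal K^q\setminus\{0\}$. Near $v^0$, the function $\ell=\lambda_1(w)=\mu^4$ is smooth and nonnegative, and $\ell(v^0)=0$.

We use Glaeser's argument [10]. Let $M>0$ bound $\|\nabla^2\ell\|$ on the $2\delta$-ball about $v^0$. For $v$ in the $\delta$-ball we have $\|\nabla\ell(v)\|\le M\delta$, and therefore

$$0\le\ell\big(v-\nabla\ell(v)/M\big)\le\ell(v)-\|\nabla\ell(v)\|^2/(2M).$$

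Thus $\|\nabla(\mu^2)\|\le\sqrt{M/2}$ where $\mu>0$. Since $|\nu|\le2\mu$, at such points

$$\big\|\nabla\big(\tfrac14\mu^2+\tfrac12\mu\nu\big)\big\|\le\sqrt M+\mu\|\nabla\nu\|.$$

The function $\frac14\mu^2+\frac12\mu\nu$ is continuous and vanishes where $\mu=0$. Integrating along segments and using (6), we see that $\psi_4$ is Lipschitz on the $\delta$-ball with constant at most

$$\sqrt M+\sup\mu\|\nabla\nu\|+\sup\|P\|\|P'\|.$$

If $v^0$ has type (III), then $P(v^0)=0$, and $\ell=O(\|v-v^0\|^4)$ by Lemma 3.1(c). Hence $\nabla^2\ell(v^0)=0$, and the constant can be made to tend to $0$ with $\delta$.

We have also shown that $\psi_4$ is locally Lipschitz away from the origin. As it is homogeneous of degree two, its Lipschitz constant on the $\delta$-ball about the origin is $O(\delta)$. This settles type (IV). □

We turn to the Euler identity. Let $r>0$ be a small parameter. A $C^1$ curve $v(\tau)$, defined for $\tau$ near $1$, is *almost radial* with center $v^*$ if

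$$v(1)-v^*=O(r),\qquad\dot v(1)=v(1)-v^*+O(r^2).\tag{8}$$

All estimates below are uniform as $r\to0$, once the constants in (8) are fixed. For a function $F$ evaluated along the curve, the notation $DF=Z+o(r^j)$ means

$$\limsup_{\tau\uparrow1}\Big\|\frac{F(v(1))-F(v(\tau))}{1-\tau}-Z\Big\|=o(r^j).$$

By Taylor's formula, a $C^2$ map sends almost radial curves to almost radial curves. If $F$ is $C^1$ and $F(v^*)=0$, then, with the right-hand sides evaluated at $v(1)$,

$$DF=F+o(r),\qquad D\big(\tfrac12\|F\|^2\big)=\|F\|^2+o(r^2).\tag{9}$$

For $a,a'$ near a nonzero boundary point of $\mathcal K^q$, let $\zeta,\zeta'$ be the unit vectors of their frames, and set

$$R(a',a)=\operatorname{diag}\Big(1,\ I-\frac{(\zeta+\zeta')(\zeta+\zeta')^T}{1+\langle\zeta,\zeta'\rangle}+2\zeta'\zeta^T\Big).$$

This rotation is smooth in $(a',a)$, maps $e_j(a)$ to $e_j(a')$, and satisfies $R(a,a)=I$. Applying it to both arguments of $\mu$ leaves $\mu$ unchanged.

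**Lemma 3.4.** *Let $v(\tau)=(a(\tau),b(\tau))$ be almost radial with complementary center $v^*$, and write $v=(a,b)=v(1)$. Then*

$$D\psi_p=2\psi_p(v)+o(r^2)$$

*in each of the following cases:*

(a) *$v^*$ has type (I) or (II);*

(b) *$v^*$ has type (III) and $b(\tau)=\tau R(a(\tau),a)b$;*

(c) *$v^*$ has type (IV) and $v(\tau)=\tau v$;*

(d) *$p\le4$ or $q\le2$.*

*Moreover, if $a(\tau)$ is almost radial and $b=O(r)$, the formula in (b) defines an almost radial curve with center $0$.*

**Proof.** The last statement follows from $\dot b(1)=b+O(\|\dot a(1)\|\|b\|)$. Case (a) is (9), and case (c) follows from homogeneity.

For (b), put $\tilde\mu(\alpha_1,\alpha_2)=\mu(\alpha_1e_1(a)+\alpha_2e_2(a),b)$. Rotation invariance and homogeneity give

$$\mu(v(\tau))=\tau\,\tilde\mu\Big(\frac{\lambda_1(a(\tau))}\tau,\frac{\lambda_2(a(\tau))}\tau\Big).$$

The curve $\lambda_1(a(\tau))$ is almost radial with center $0$. Hence the first argument of $\tilde\mu$ has derivative $O(r^2)$ at $\tau=1$. The second argument has derivative $O(1)$.

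By Lemma 3.1, $\mu(v)=O(r)$, the function $\tilde\mu$ is $1$-Lipschitz in its first argument, and its derivative in the second is $o(r)$. Therefore $D\mu=\mu+o(r)$. The derivative of $c$ along the curve is $O(r)$, and $DP=P+o(r)$ by (9). Thus $D\phi_p=\phi_p+o(r)$. Since $\phi_p(v)=O(r)$, this proves (b).

For (d), choose a second almost radial curve through $v$ to which (a), (b) or (c) applies. The two velocities at $\tau=1$ differ by $O(r^2)$. By Lemma 3.3, the difference quotients of $\psi_p$ along the two curves differ in the limit by $o(1)O(r^2)=o(r^2)$. □

Following [15], we now define

$$H(u)=\Big(Ax-b_0,\ L(u),\ \big(\phi_p(z_i,s_i(x))\big)_{i=1}^N\Big),\qquad\Psi_p(u)=\tfrac12\|H(u)\|^2.\tag{10}$$

The zeros of $\Psi_p$ are the KKT points. With time scaling factor one, the neural network is

$$\frac{du}{dt}=-\nabla\Psi_p(u).\tag{11}$$

We understand (11) in the sense of Definition 2.1, which is the classical sense for $p<4$.

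Fix a KKT point $u^*=(x^*,y^*,z^*)$, and put $s^*=s(x^*)$, $G=s'(x^*)$ and $W=\nabla_xL(u^*)$. By Lemma 3.2,

$$H(u^*+d)=J(d)+o(\|d\|),\tag{12}$$

where, with $\phi_p'$ taken at $(z_i^*,s_i^*)$ in the $i$th block,

$$J(d)=\Big(Ad_x,\ Wd_x-A^Td_y-G^Td_z,\ \big(\phi_p'(d_{z,i},(Gd_x)_i)\big)_{i=1}^N\Big).$$

The map $J$ is continuous and positively homogeneous, but it need not be linear. The decay exponent will be expressed through

$$\sigma_p=\min_{\|d\|=1}\|J(d)\|.\tag{13}$$

## 4. Stability analysis

We begin with an assumption that is a restriction only when $p>4$. Let

$$\mathcal I=\{i:\ n_i\ge3,\ s_i^*=0,\ z_i^*\notin\operatorname{int}\mathcal K^{n_i}\}.$$

**Assumption 4.1.** At least one of the following holds.

(a) $1<p\le4$.

(b) The derivative of $s_{\mathcal I}=(s_i)_{i\in\mathcal I}$ at $x^*$ is surjective, or $\mathcal I=\emptyset$.

(c) $g$ is definable near $x^*$; for instance, $g$ is real analytic.

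Strict complementarity of all blocks gives $\mathcal I=\emptyset$. Constraint nondegeneracy is the condition

$$\{(Ad,Gd):d\in\mathbb R^n\}+\{0\}\times\operatorname{lin}T_{\mathcal K}(s^*)=\mathbb R^m\times\mathbb R^l,$$

where $T_{\mathcal K}$ is the tangent cone and $\operatorname{lin}$ denotes the lineality space. It implies (b), because that space is $\{0\}$ on every block with $s_i^*=0$.

Let $\mathcal C=T_{\mathcal K}(s^*)\cap(z^*)^\perp$ be the critical cone, and let $\mathcal C^*$ be its dual cone. Define a block diagonal positive semidefinite matrix $\Sigma$ by $\Sigma_ik=(\alpha/\beta)k_\perp$ if $(z_i^*,s_i^*)=(\alpha e_2,\beta e_1)$ has type (II), and by $\Sigma_i=0$ otherwise. The two standard conditions [3,6] are the following.

**SOSC:** $\langle d,Wd\rangle+\langle Gd,\Sigma Gd\rangle>0$ for all $d\ne0$ with $Ad=0$ and $Gd\in\mathcal C$.

**SRCQ:** $\{(Ad,Gd):d\in\mathbb R^n\}+\{0\}\times\mathcal C=\mathbb R^m\times\mathbb R^l$.

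By duality, SRCQ says that $A^Td_y+G^Td_z=0$ and $d_z\in\mathcal C^*$ force $(d_y,d_z)=0$.

The key estimate uses neither condition.

**Lemma 4.1.** *Let Assumption 4.1 hold. For every $\varepsilon>0$ and all $u\neq u^*$ close enough to $u^*$,*

$$|\partial^-\Psi_p|(u)\ge\frac{2\Psi_p(u)}r-\varepsilon r,\qquad r=\|u-u^*\|.\tag{14}$$

**Proof.** The right-hand side is continuous for $u\ne u^*$, so it suffices to prove (14) for $|\partial\Psi_p|$. By (12), $\Psi_p=O(r^2)$. Put $F(u)=(Ax-b_0,L(u))$, which is a $C^1$ map.

In cases (a) and (b), we construct an almost radial curve with center $u^*$ and $u(1)=u$ along which

$$D\Psi_p=2\Psi_p(u)+o(r^2).\tag{15}$$

Since $\|\dot u(1)\|=r+O(r^2)$, testing the slope along this curve then gives (14).

*Case (a).* Take $u(\tau)=u^*+\tau(u-u^*)$. Each curve $(z_i(\tau),s_i(x(\tau)))$ is almost radial. Hence (15) follows from Lemma 3.4(d) and from (9) applied to $F$.

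*Case (b).* For $i\in\mathcal I$, set $z_i(\tau)=z_i^*+\tau(z_i-z_i^*)$ and

$$b_i(\tau)=\begin{cases}\tau s_i(x),&z_i^*=0,\\ \tau R(z_i(\tau),z_i)s_i(x),&z_i^*\ne0.\end{cases}$$

By surjectivity, there is a linear map $\Lambda$ such that $\Theta(x)=(s_{\mathcal I}(x),\Lambda(x-x^*))$ is a local $C^2$ diffeomorphism at $x^*$. Define

$$x(\tau)=\Theta^{-1}\big(b_{\mathcal I}(\tau),\ \tau\Lambda(x-x^*)\big).$$

This curve is almost radial with center $x^*$, and $s_i(x(\tau))=b_i(\tau)$ for $i\in\mathcal I$.

For the blocks with $n_i\ge3$, $z_i^*=0$ and $s_i^*\in\partial\mathcal K^{n_i}\setminus\{0\}$, set

$$z_i(\tau)=\tau R\big(s_i(x(\tau)),s_i(x)\big)z_i.$$

Let $y$ and all remaining blocks of $z$ move as in case (a). The resulting curve is almost radial. Every block with $n_i\ge3$ falls under Lemma 3.4(a), (b) or (c), and every other block falls under Lemma 3.4(d). Together with (9), this gives (15).

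*Case (c).* We adapt the curve selection argument of [8]. The function

$$\tilde\Psi(u)=\tfrac12\|F'(u^*)(u-u^*)\|^2+\sum_i\psi_p(z_i,s_i(x))$$

is definable near $u^*$. The difference $\Psi_p-\tilde\Psi$ is $C^1$, with value $o(r^2)$ and gradient $o(r)$. So it is enough to prove the estimate for $\tilde\Psi$.

Suppose that it fails for some $\varepsilon>0$ at points accumulating at $u^*$. Lemma 2.1 gives a curve $\gamma$ along which $h=\tilde\Psi\circ\gamma$ satisfies

$$\frac{h'(r)}{r\|\gamma'(r)\|}<\frac{2h(r)}{r^2}-\varepsilon .$$

The definable function $h'(r)/r$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, $2h(r)/r^2$ has the same limit, which is finite because $h=O(r^2)$. Since $\|\gamma'\|\to1$, we have a contradiction. □

The next proposition is the counterpart for $\phi_p$ of the characterization of isolated calmness in [6,18]. The system (16) below is the one that arises for the projection in [6, Lemma 10].

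**Proposition 4.1.** *For every $p>1$, we have $\sigma_p>0$ if and only if SOSC and SRCQ hold at $u^*$.*

**Proof.** The blocks of $\mathcal C$ and $\mathcal C^*$ are as follows.

| $z_i^*$ | $s_i^*$ | $\mathcal C_i$ | $\mathcal C_i^*$ |
|---|---|---|---|
| interior | $0$ | $\{0\}$ | $\mathbb R^{n_i}$ |
| $0$ | interior | $\mathbb R^{n_i}$ | $\{0\}$ |
| $\alpha e_2$ | $\beta e_1$ | $\{k:k_{(2)}=0\}$ | $\mathbb Re_2$ |
| $\alpha e_2$ | $0$ | $\mathbb R_+e_1$ | $\{h:h_{(1)}\ge0\}$ |
| $0$ | $\alpha e_2$ | $\{k:k_{(1)}\ge0\}$ | $\mathbb R_+e_1$ |
| $0$ | $0$ | $\mathcal K^{n_i}$ | $\mathcal K^{n_i}$ |

For type (III), the equation $\phi_p'(h,k)=0$ says that $k=k_{(1)}e_1$ and $\varphi(h_{(1)},k_{(1)})=0$. For the other types, its solutions are read off from Lemmas 3.2 and 2.3. Comparing with the table, we find that $J(d)=0$ is equivalent to

$$Ad_x=0,\qquad Wd_x=A^Td_y+G^Td_z,\qquad\mathcal C\ni Gd_x\perp d_z+\Sigma Gd_x\in\mathcal C^*.\tag{16}$$

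If (16) holds, then $\langle d_x,Wd_x\rangle=\langle Gd_x,d_z\rangle=-\langle Gd_x,\Sigma Gd_x\rangle$. So SOSC gives $d_x=0$, and then SRCQ gives $(d_y,d_z)=0$.

Conversely, if SRCQ fails, then (16) has a nonzero solution $(0,d_y,d_z)$. Suppose that SOSC fails at $d_x\ne0$. Convexity makes $W$ positive semidefinite, so $Wd_x=0$ and $\Sigma Gd_x=0$. Then $(d_x,0,0)$ solves (16). □

Existence of trajectories follows from De Giorgi's minimizing movement argument [2, Chapter 3], which we include for completeness.

**Theorem 4.1.** *For every $p>1$ and every $u_0$, the network (11) has a trajectory on $[0,\infty)$ starting at $u_0$.*

**Proof.** Fix a step $h>0$ and let $u^0=u_0$. For $0<\theta\le h$, let $U_k(\theta)$ minimize $\Psi_p(\cdot)+\|\cdot-u^k\|^2/(2\theta)$. Put $u^{k+1}=U_k(h)$ and $\Delta_k(\theta)=\|U_k(\theta)-u^k\|/\theta$. Minimality gives

$$|\partial\Psi_p|(U_k(\theta))\le\Delta_k(\theta),\qquad\|U_k(\theta)-u^k\|^2\le2h\Psi_p(u_0).$$

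The minimum value is concave in $1/\theta$, and hence locally Lipschitz in $\theta$. Its derivative is $-\Delta_k(\theta)^2/2$ wherever it exists, and it tends to $\Psi_p(u^k)$ as $\theta\downarrow0$. Therefore

$$\Psi_p(u^{k+1})+\frac{\|u^{k+1}-u^k\|^2}{2h}+\frac12\int_0^h\Delta_k(\theta)^2d\theta=\Psi_p(u^k).$$

Summing over $k$ shows that the piecewise linear interpolants of $(u^k)$ have derivatives bounded in $L^2(0,\infty)$. Along a sequence $h\to0$, they converge locally uniformly and their derivatives converge weakly. The curves $kh+\theta\mapsto U_k(\theta)$ have the same limit. Now sum over the steps between $t_1$ and $t_2$. Continuity of $\Psi_p$, weak lower semicontinuity of the norm and Fatou's lemma give (2). □

The two weaker kinds of stability follow from standard arguments. The second is of Kurdyka–Łojasiewicz type [12].

**Theorem 4.2.** *Let $p>1$, and let $u^*$ be an isolated KKT point. Then $u^*$ is Lyapunov stable. If $f$ and $g$ are definable near $x^*$, it is asymptotically stable.*

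**Proof.** On each small sphere about $u^*$, the function $\Psi_p$ has a positive minimum. A trajectory that starts inside with a smaller value cannot reach the sphere, by (2). This proves Lyapunov stability.

In the definable case, suppose that $E=\{|\partial\Psi_p|<\Psi_p\}$ accumulates at $u^*$. Lemma 2.1 gives a function $h>0$ with $h(0+)=0$ and $h'\le2h$ near $0$, which is impossible. Hence $|\partial^-\Psi_p|\ge\Psi_p$ near $u^*$. For trajectories starting nearby, (2) yields $\int_0^\infty\Psi_p(u(t))^2dt<\infty$. By monotonicity $\Psi_p(u(t))\to0$, and so $u(t)\to u^*$. □

We now state the main result.

**Theorem 4.3.** *Let $u^*$ be a KKT point of (1), let $p>1$, and suppose that Assumption 4.1 holds, as it always does for $p\le4$. Then $u^*$ is exponentially stable for (11) if and only if SOSC and SRCQ hold at $u^*$. More precisely:*

(a) *$u^*$ is exponentially stable with every exponent $\omega\in(0,\sigma_p^2)$;*

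(b) *$u^*$ is not exponentially stable with any exponent $\omega>\sigma_p^2$;*

(c) *if $p<4$, the estimate (3) in part (a) holds with $\kappa=1$.*

**Proof.** The equivalence follows from (a), (b) and Proposition 4.1. To prove these parts, we follow the quotient

$$Q=2\Psi_p(u)/r^2,\qquad r=\|u-u^*\|,$$

along trajectories, as is done with the Dirichlet quotient for parabolic equations [9].

Let $C=1+\max_{\|d\|=1}\|J(d)\|^2$, and fix $\varepsilon\in(0,1)$. By (12) and Lemma 4.1, there is a punctured ball $B_\varepsilon$ about $u^*$ on which

$$\big|Q-\|J((u-u^*)/r)\|^2\big|\le\varepsilon,\qquad|\partial^-\Psi_p|^2\ge r^2(Q^2-2\varepsilon C).$$

In particular, $\sigma_p^2-\varepsilon\le Q\le C$ there.

Consider a trajectory that lies in $B_\varepsilon$ during $[0,t]$, and put $\vartheta=-\dot r/r$. Since $|\dot r|\le\|\dot u\|$, inequality (2) gives, in the sense of measures,

$$d(2\Psi_p)\le-r^2(\vartheta^2+Q^2-2\varepsilon C)\,dt.$$

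The function $\Psi_p\circ u$ is continuous and monotone, and $r^{-2}$ is absolutely continuous. The product rule therefore yields

$$dQ=r^{-2}d(2\Psi_p)+2Q\vartheta\,dt\le\big(-(\vartheta-Q)^2+2\varepsilon C\big)dt.$$

Integrating, we obtain

$$Q(t)+\int_0^t(\vartheta-Q)^2\le Q(0)+2\varepsilon Ct.\tag{17}$$

By the Cauchy–Schwarz inequality,

$$\Big|\log\frac{r(0)}{r(t)}-\int_0^tQ\Big|\le\sqrt{Ct}+t\sqrt{2\varepsilon C}.\tag{18}$$

(a) Here $\sigma_p>0$, so $u^*$ is an isolated KKT point by (12). It is Lyapunov stable by Theorem 4.2. Choose $\varepsilon$ so small that

$$\eta:=\sigma_p^2-\varepsilon-\sqrt{2\varepsilon C}-\omega>0.$$

A trajectory starting close enough to $u^*$ stays in $B_\varepsilon\cup\{u^*\}$. If it reaches $u^*$, it remains there by (2). Before that time, (18) gives

$$\log\frac{r(t)}{r(0)}\le-\omega t-\eta t+\sqrt{Ct}\le-\omega t+\frac C{4\eta}.$$

This is (3) with $\kappa=e^{C/(4\eta)}$.

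(b) Suppose that (3) holds with some $\omega>0$, $\kappa$ and $\delta$. Let $d$ attain the minimum in (13). By Theorem 4.1 there is a trajectory starting at $u^*+r_0d$. For small $r_0>0$, it stays in $B_\varepsilon\cup\{u^*\}$ by (3), and $Q(0)\le\sigma_p^2+\varepsilon$. By (18) and $Q\le C$, it cannot reach $u^*$ in finite time. Combining (3), (17) and (18), we get for all $t>0$

$$\omega t-\log\kappa\le(\sigma_p^2+\varepsilon)t+\varepsilon Ct^2+\sqrt{Ct}+t\sqrt{2\varepsilon C}.$$

The constants $\kappa$ and $C$ do not depend on $\varepsilon$. Let $\varepsilon\to0$, divide by $t$, and let $t\to\infty$. This gives $\omega\le\sigma_p^2$.

(c) For $p<4$, formula (15) along straight lines reads

$$\langle\nabla\Psi_p(u),u-u^*\rangle=2\Psi_p(u)+o(r^2).$$

Near $u^*$ the right-hand side is at least $\omega r^2$, and so $\dot r\le-\omega r$. □

**Corollary 4.1.** *Suppose that $[A^T\ \nabla g(x^*)]$ has full column rank and that $W$ is positive definite on $\ker A$. Then the KKT point $u^*$ is exponentially stable for every real $p>1$.*

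**Proof.** The rank condition gives SRCQ and Assumption 4.1(b). The condition on $W$ gives SOSC. □

**Remark 4.1.** The hypotheses of Corollary 4.1 are those of [15, Assumption 4.1(b)], imposed only at $u^*$. Theorem 4.3 also covers every case in which $H$ has a nonsingular Jacobian at $u^*$, and $\sigma_p$ is then the least singular value of that Jacobian. Indeed, $J$ is nonlinear in $d_z$ on blocks of types (III) and (IV), so differentiability of $H$ at $u^*$ already forces strict complementarity.

Faster convergence for larger $p$ was reported in [5] for nonlinear complementarity problems, whereas the experiments in [15] show no regular pattern. For the local exponent we have the following result.

**Corollary 4.2.** *If all blocks are strictly complementary at $u^*$, then $\sigma_p$ is nondecreasing in $p\in(1,\infty)$. If, moreover, no block with $n_i\ge3$ has type (II), then $\sigma_p$ does not depend on $p$.*

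**Proof.** By Lemma 3.2, $\|J(d)\|^2$ depends on $p$ only through the terms $\gamma_p^2\|\beta h_\perp+\alpha k_\perp\|^2$, which vanish when $n_i=2$. The number $\gamma_p$ is symmetric in $\alpha$ and $\beta$. For $t=\beta/\alpha<1$,

$$\alpha\gamma_p=1-\frac{1-t}{t^{1-p}-t},$$

and for $\alpha=\beta$ we have $\alpha\gamma_p=1-1/p$. Both expressions increase with $p$. □

## 5. Examples

The first two examples illustrate Theorem 4.3. The third shows that Assumption 4.1 cannot be dropped for any $p>4$.

**Example 5.1** ([15, Example 5.1]). Minimize $\exp(\|x-x^*\|^2)$ over $x\in\mathcal K^5$, where $x^*=(3,0,1,2,-1)$.

The point $x^*$ is interior, so $z^*=0$ and $J(d)=(2d_x-d_z,-d_z)$. Hence $\sigma_p^2=3-\sqrt5$ for every $p>1$. The dependence on $p$ observed for this problem in [15] therefore does not come from the local exponent.

**Example 5.2.** Consider

$$\min\ -x_1\quad\text{s.t.}\quad(1,x_1,x_2)\in\mathcal K^3,\quad(x_2,x_1-1,0)\in\mathcal K^3.$$

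A KKT point is given by $x^*=(1,0)$, $z_1^*=(1,-1,0)$ and $z_2^*=0$. Here $W=0$, the second block has type (IV), and constraint nondegeneracy fails. In particular, $H$ is not differentiable at $u^*$.

The critical directions are $(0,d_2)$ with $d_2\ge0$, and the form in SOSC equals $d_2^2$ on them. So SOSC holds. An element of $\mathcal C^*$ has the form $(t(1,-1,0),h)$ with $h=(h_0,h_1,h_2)\in\mathcal K^3$, and $G^T$ maps it to $(h_1-t,h_0)$. This vanishes only if $h=0$ and $t=0$, so SRCQ holds. Since $g$ is affine, $u^*$ is exponentially stable for every $p>1$.

**Example 5.3.** *For each $p>4$ there is a program (1) with $C^\infty$ data, a strongly convex objective and a strictly feasible point, which has a KKT point that satisfies SOSC and SRCQ but is not asymptotically stable.*

We take $n=3$, $\mathcal K=\mathcal K^3$ and no equality constraints. We construct points of zero slope that converge to the KKT point.

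*Step 1: the constraint.* Define smooth functions, both flat at $0$, by

$$\chi(0)=\chi'(0)=0,\qquad\chi''(t)=e^{-1/t^2},\qquad\eta(t)=c_0e^{-2/t^2}\sin(\pi/t).$$

The ratio $\eta''/\chi''$ is bounded on $\mathbb R\setminus\{0\}$, so we can fix $c_0>0$ with $|\eta''|\le\chi''$. Put

$$s(x)=\big(x_1-\chi(x_3),\ x_2,\ \eta(x_3)\big).$$

Then $g=-s$ is $\mathcal K$-convex, because $(\chi'',0,-\eta'')\in\mathcal K^3$. The point $(1,0,0)$ is strictly feasible.

Call a sequence *negligible* if it is $O(k^{-j})$ for every $j$. Let $t_k=1/k$, so that $\eta(t_k)=0$. The numbers $\epsilon_k=|\eta'(t_k)|$ are positive and negligible. Define $u^k=(x^k,z^k)$ by

$$x^k=\big(\chi(t_k)+\epsilon_k^3,\ \epsilon_k^3,\ t_k\big),\qquad z^k=\epsilon_k(1,1,0).$$

Then $s(x^k)=\epsilon_k^3(1,1,0)$. The functions $\beta_j(x)=\lambda_j(s(x))$ are smooth near $x^k$, and at $x^k$ they satisfy

$$\nabla\beta_j=\big(1,(-1)^j,-\chi'(t_k)\big),\qquad\epsilon_k\nabla^2\beta_2=\operatorname{diag}\big(0,0,1-\epsilon_k\chi''(t_k)\big).$$

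*Step 2: the objective.* Let $(\xi_k,\xi_k')$ be the value of $\varphi\nabla\varphi$ at $(2\epsilon_k,2\epsilon_k^3)$. This sequence is negligible. With the derivatives of $\beta_2$ taken at $x^k$, put

$$L_k=\big(t_k\chi'(t_k)+\tfrac12\xi_k,\ \tfrac12\xi_k,\ t_k\big),$$

$$q_k=L_k+\epsilon_k\nabla\beta_2-x^k,\qquad d_k=\epsilon_k\nabla^2\beta_2L_k-L_k-\tfrac12\xi_k'\nabla\beta_2.$$

The terms $t_k$ cancel in $q_k$ and $d_k$, so both sequences are negligible. Since $\|L_k\|\ge1/k$, the symmetric matrices

$$E_k=\frac{d_kL_k^T+L_kd_k^T}{\|L_k\|^2}-\frac{\langle d_k,L_k\rangle L_kL_k^T}{\|L_k\|^4}$$

are negligible too, and $E_kL_k=d_k$.

Let $\rho$ be a smooth function that is supported in the unit ball and equals $1$ near $0$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge k_0}\rho\big(8k^2(x-x^k)\big)\Big[\langle q_k,x-x^k\rangle+\tfrac12\langle x-x^k,E_k(x-x^k)\rangle\Big].$$

The supports of the summands are disjoint and avoid $0$. For each $j$, their $C^j$ norms are negligible. Hence $f$ is $C^\infty$, $\nabla f(0)=0$, and $\nabla^2f\succeq\frac12I$ if $k_0$ is large.

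Thus $u^*=0$ is a KKT point satisfying SOSC. SRCQ holds because $\mathcal C=\mathcal K^3$ and the range of $G$ contains the interior point $(1,0,0)$.

For $k\ge k_0$, the construction gives at $x^k$

$$\begin{gathered}\nabla f-\epsilon_k\nabla\beta_2=L_k,\qquad\langle L_k,\nabla\beta_1\rangle=0,\qquad\langle L_k,\nabla\beta_2\rangle=\xi_k,\\ (\nabla^2f-\epsilon_k\nabla^2\beta_2)L_k+\tfrac12\xi_k'\nabla\beta_2=0.\end{gathered}\tag{19}$$

*Step 3: the slope at $u^k$ is zero.* Fix $k\ge k_0$. The constants in this step may depend on $k$. Near $u^k$ we use the smooth coordinates $(x,\alpha_1,\alpha_2,\theta)$, where $\alpha_j=\lambda_j(z)$ and $\theta$ is the signed angle from $\bar s(x)$ to $\bar z$. The point $u^k$ has coordinates $(x^k,0,2\epsilon_k,0)$.

By (6), $\Psi_p=S+\frac14(\mu+\nu)^2$, where $S$ and $\nu$ are $C^1$ and $\mu=\nu=0$ at $u^k$. When $\theta=0$, the vectors $z$ and $s(x)$ share a frame. Using $\nabla\beta_j=2s'(x)^Te_j(s(x))$, we then get

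$$S=\tfrac12\Big\|\nabla f(x)-\tfrac12\sum_j\alpha_j\nabla\beta_j(x)\Big\|^2+\tfrac14\varphi(\alpha_2,\beta_2(x))^2.$$

By (19), the partial derivatives of $S$ in $x$, $\alpha_1$ and $\alpha_2$ vanish at $u^k$. With $\Delta=\|u-u^k\|$, it follows that

$$\Psi_p(u)-\Psi_p(u^k)\ge\tfrac14(\mu+\nu)^2-C|\theta|-o(\Delta),\qquad|\nu|\le C\Delta.\tag{20}$$

Keeping only the terms with $j=2$ in (7), we obtain

$$\mu^p\ge\min\{\alpha_2,\beta_2\}^p\big(1-\cos(\theta/2)\big).$$

So $\mu\ge c_1|\theta|^{2/p}$ near $u^k$, for some $c_1>0$.

Now fix $\varepsilon>0$. If $|\theta|\le\varepsilon\Delta$, the lower bound in (20) is at least $-C\varepsilon\Delta-o(\Delta)$. If $|\theta|>\varepsilon\Delta$ and $\Delta$ is small, then $|\nu|\le C|\theta|/\varepsilon\le\mu/2$. Because $p>4$, we then have

$$\tfrac14(\mu+\nu)^2\ge\tfrac1{16}c_1^2|\theta|^{4/p}\ge C|\theta|,$$

and the lower bound is at least $-o(\Delta)$. As $\varepsilon$ is arbitrary, $|\partial\Psi_p|(u^k)=0$.

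Every constant curve $u(t)\equiv u^k$ is therefore a trajectory. Since $u^k\ne u^*$ and $u^k\to u^*$, the point $u^*$ is not asymptotically stable. □

For this same program, Theorem 4.3 shows that $u^*$ is exponentially stable whenever the parameter of the network lies in $(1,4]$.

## 6. Concluding remarks

For $1<p\le4$, local exponential stability of the generalized FB network at a KKT point is equivalent to SOSC and SRCQ, and the supremum of the decay exponents is $\sigma_p^2$. This is exactly the range of $p$ in which the equivalence holds for all $C^2$ convex programs. For $p>4$, both conclusions remain valid under Assumption 4.1(b) or (c). With trajectories understood as in Definition 2.1, this answers the question on general $p$ in [15] as far as local stability is concerned.

We have not addressed convergence from arbitrary initial points or uniqueness of trajectories. It would also be of interest to treat nonisolated KKT points, and to decide whether $\sigma_p$ is monotone in $p$ without strict complementarity.

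## References

[1] F. Alizadeh, D. Goldfarb, Second-order cone programming, Math. Program. 95 (2003) 3–51.

[2] L. Ambrosio, N. Gigli, G. Savaré, Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkhäuser, Basel, 2008.

[3] J.F. Bonnans, H. Ramírez C., Perturbation analysis of second-order cone programming problems, Math. Program. 104 (2005) 205–227.

[4] J.-S. Chen, X. Chen, P. Tseng, Analysis of nonsmooth vector-valued functions associated with second-order cones, Math. Program. 101 (2004) 95–117.

[5] J.-S. Chen, C.-H. Ko, S.-H. Pan, A neural network based on the generalized Fischer–Burmeister function for nonlinear complementarity problems, Inf. Sci. 180 (2010) 697–711.

[6] C. Ding, D. Sun, L. Zhang, Characterization of the robust isolated calmness for a class of conic programming problems, SIAM J. Optim. 27 (2017) 67–90.

[7] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

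[8] D. Drusvyatskiy, A.D. Ioffe, Quadratic growth and critical point stability of semi-algebraic functions, Math. Program. 153 (2015) 635–653.

[9] C. Foias, J.-C. Saut, Asymptotic behavior, as $t\to+\infty$, of solutions of Navier–Stokes equations and nonlinear spectral manifolds, Indiana Univ. Math. J. 33 (1984) 459–477.

[10] G. Glaeser, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963) 203–210.

[11] C.-H. Ko, J.-S. Chen, C.-Y. Yang, Recurrent neural networks for solving second-order cone programs, Neurocomputing 74 (2011) 3646–3653.

[12] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

[13] K. Liu, J. Hu, Fischer–Burmeister-based multiplier dynamics in inequality-constrained optimization, arXiv:2611.02991, 2026.

[14] X. Miao, J.-S. Chen, C.-H. Ko, A smoothed NR neural network for solving nonlinear convex programs with second-order cone constraints, Inf. Sci. 268 (2014) 255–270.

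[15] X. Miao, J.-S. Chen, C.-H. Ko, A neural network based on the generalized FB function for nonlinear convex programs with second-order cone constraints, Neurocomputing 203 (2016) 62–72.

[16] S.-H. Pan, S. Kum, Y. Lim, J.-S. Chen, On the generalized Fischer–Burmeister merit function for the second-order cone complementarity problem, Math. Comput. 83 (2014) 1143–1171.

[17] J. Sun, W. Fu, J.H. Alcantara, J.-S. Chen, A neural network based on the metric projector for solving SOCCVI problem, IEEE Trans. Neural Netw. Learn. Syst. 32 (2021) 2886–2900.

[18] Y. Zhang, L. Zhang, J. Wu, K. Wang, Characterizations of local upper Lipschitz property of perturbed solutions to nonlinear second-order cone programs, Optimization 66 (2017) 1079–1103.

[19] On the stability and robust stability of subanalytic subgradient systems, preprint, arXiv:2612.21310, 2026.
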